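\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}

\title{A Short Proof of the Complexity Bound\\ for Random Intersection Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Random Intersection Trees} search for interactions between binary variables by intersecting randomly drawn observations. Shah and Meinshausen bounded the cost of recovering a given interaction by a minimum over a parameter $\epsilon$. Their argument tunes a supercritical branching process to each $\epsilon$ by prescribing a fixed point of its generating function. We give a simpler proof, in which the mean number of children of a node is the reciprocal of the prevalence of the interaction. Recovery then follows from one short induction, and the cost from a geometric series. A single choice of tuning parameters attains the bound for all $\epsilon$ at once, and for some data improves it by a logarithmic factor.
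\end{abstract}

\section{Introduction} \label{section:intro}

This paper concerns the search for interactions among $p \geq 2$ binary predictors. Each of $n$ observations consists of a label $Y_i \in \{0,1\}$ and the set $X_i \subseteq \{1,\ldots,p\}$ of its active variables. An interaction is a set $S$ of variables, and it is of interest when many observations from class~1 contain it but few from class~0 do. Trying all sets of size $s$ means examining about $p^s$ candidates, so one would like a cheaper way of producing a list that is likely to include $S$.

The \emph{Random Intersection Trees} of \citet{shah2014} produce such a list by intersecting class~1 observations along the branches of a tree. The main theorem of that paper, its Theorem~1, bounds the expected cost of doing so, and the bound is nearly linear in $p$ for sparse data. The method is a component of the \emph{iterative Random Forests} of \citet{basu2018}, who refer to the original paper for its analysis. \citet{lin2021} study a variant with chains in place of trees, for which they prove guarantees of a different form. We know of no other proof of the original bound.

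The argument of Shah and Meinshausen\footnote{Throughout, comments on their statement and proof refer to the arXiv version of March 2013.} views the nodes that still contain $S$ as a branching process. It shows that the generating function $G_d$ of the $d$th generation is an iterate of the offspring generating function $G$. It then prescribes a fixed point $q \in (0,1)$, chooses the branching distribution to solve $G(q)=q$, bounds the mean of this solution by a chain of logarithmic inequalities, and substitutes $\epsilon=(1-q)/(2q)$. Each $\epsilon$ thus has its own tuning of the algorithm.

Dependence between the leaves is a further difficulty, as a small example shows. Given that the root contains $S$, the argument equates the probability that a tree of depth $D$ misses $S$ with $G_D(z)$, where $z$ is the probability that a leaf containing $S$ is strictly larger than $S$. This treats the leaves as independent, although they share ancestors. Let class~1 consist of $\emptyset$, $\{1\}$ and $\{1,2\}$, let $S=\{1\}$, and take a root with two children. Then $G(t)=(1+2t)^2/9$ and $z=G(z)=1/4$. The true probability is larger, namely $\frac12\cdot\frac19+\frac12\cdot\frac49=\frac{5}{18}$. The theorem itself is nevertheless correct.

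Our proof makes the branching \emph{critical}: a node containing $S$ has on average exactly one child containing $S$. There is then no fixed-point equation to solve, and $\epsilon$ appears only when we sum a geometric series at the end. Conditioning on the root, where the subtrees really are independent, lets a single induction handle both the retention of $S$ and the removal of the other variables.

That such a critical process survives $d$ generations with probability at least $1/(d+1)$ is classical; see \citet{agresti1974} for bounds of this kind. Critical branching also underlies the \emph{Chosen Path} method for set similarity search \citep{christiani2017}, and \citet[Lemma~5]{christiani2018} use this very estimate. Our induction is the standard one for it, with an added factor that tracks the unwanted variables. From Shah and Meinshausen we keep the two-point form of the branching distribution, the first-moment count of unwanted variables and the accounting of costs. What is new is the combined induction, and the observation that critical branching gives their bound for every $\epsilon$. No result from these papers is assumed.

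Section~\ref{section:random} recalls the algorithm and Section~\ref{section:computational} states the theorem. Section~\ref{section:discussion} contains a short discussion, and the complete proof is in the appendix.

\section{Random Intersection Trees} \label{section:random}

The procedure is given in Algorithm~\ref{alg:1}. Its tuning parameters are the number of trees $M$, their depth $D$, and the distribution of a positive integer $B$. The root of a tree is at level $0$, its leaves are at level $D$, and $\pa(j)$ is the parent of node $j$. All random draws are independent.

\begin{algorithm}
\caption{Random Intersection Trees \citep{shah2014}} \label{alg:1}
\begin{algorithmic}
\FOR{$m=1$ \TO $M$}
  \STATE Grow a tree of depth $D$, using a fresh copy of $B$ for the number of children of each node at levels $0,\ldots,D-1$.
  \STATE Attach to each node $j$ an observation $X_{i(j)}$ drawn uniformly from class~1.
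  \STATE Put $S_j=X_{i(j)}$ at the root, and $S_j=S_{\pa(j)}\cap X_{i(j)}$ at every other node.
\ENDFOR
\RETURN the collection $L_D$ of the sets $S_j$ at the leaves of all $M$ trees.
\end{algorithmic}
\end{algorithm}

We count operations as Shah and Meinshausen do. Observations are stored as sorted lists. A root costs $O(p)$, and any other node $j$ costs $O(|S_{\pa(j)}|\log p)$, using one binary search in $X_{i(j)}$ for each element of $S_{\pa(j)}$. Nodes below an empty set are free: they would all carry $\emptyset$, so one reports $\emptyset$ without creating them.

\section{Computational complexity} \label{section:computational}

What does it cost to have a given interaction $S$ appear in $L_D$? Let $X$ denote an observation drawn uniformly from class~1. The answer involves three quantities.
\begin{itemize}
\item \textbf{Prevalence.} We write $\theta_1:=\pr(S\subseteq X)$ and assume $\theta_1>0$.
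\item \textbf{Sparsity.} We write $\delta_k:=\pr(k\in X)$ for $k=1,\ldots,p$.
\item \textbf{Dependence on $S$.} We write $\nu:=\max_{k\in S^c}\pr(k\in X\mid S\subseteq X)$ and assume $\nu<1$.
\end{itemize}
These are the assumptions of the original theorem. To cover degenerate cases, we set $\nu=0$ if $S^c=\emptyset$, read $1/\log(1/\nu)$ as $0$ if $\nu=0$, and take $0^0=1$.

Let $\eta$ be the permitted probability of failure. Write $1/\theta_1=b+\alpha$ with $b$ an integer and $\alpha\in[0,1)$, and choose
\begin{equation} \label{eq:tuning}
B\sim b+\mathrm{Bernoulli}(\alpha),\qquad
D=\min\{d\geq1: p\nu^d\leq1\},\qquad
M=\left\lceil\frac{(D+1)\log(1/\eta)}{\theta_1(1-\nu)}\right\rceil .
\end{equation}

\begin{thm} \label{thm:1}
Let $0<\eta\leq1/2$. With the choices \eqref{eq:tuning}, we have $\pr(S\in L_D)\geq1-\eta$. For every $\epsilon\in(0,1]$, the expected number of operations is at most
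\begin{equation} \label{eq:result}
\frac{C}{\theta_1^2(1-\nu)^2}\,
\log(1/\eta)\frac{\log^2(p)}{\epsilon}
\bigg\{p+\sum_{k:\,(1+\epsilon)\delta_k>\theta_1}
p^{\frac{\log\{(1+\epsilon)\delta_k/\theta_1\}}{\log(1/\nu)}}\bigg\},
\end{equation}
where $C$ is an absolute constant.
\end{thm}

Minimising over $\epsilon$ gives Theorem~1 of \citet{shah2014}, in which a factor depending on $\theta_1$ and $\nu$ is left implicit.

The restriction on $\eta$ loses nothing. For a fixed $\eta\in(1/2,1)$, using the parameters for $\eta=1/2$ changes only the constant. If a constant uniform as $\eta\to1$ is wanted, use those parameters with probability $2(1-\eta)$ and otherwise take $M=0$. This recovers $S$ with probability at least $1-\eta$ and multiplies the expected cost by $2(1-\eta)\leq2\log(1/\eta)$.

\paragraph{A bound without $\epsilon$.}
For fixed $\theta_1$ and $\nu$, the proof shows along the way that the expected cost is of order at most
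\begin{equation} \label{eq:free}
\log(1/\eta)\log^2(p)\sum_{k=1}^p\sum_{d=0}^D(\delta_k/\theta_1)^d .
\end{equation}
This can be of smaller order than \eqref{eq:result}. Suppose that $\nu>0$ and that all $\delta_k$ equal a fixed $\delta>\theta_1$. Then \eqref{eq:free} is of order $\log(1/\eta)\log^2(p)\,p^{1+a}$, where $a=\log(\delta/\theta_1)/\log(1/\nu)$. Whatever the value of $\epsilon\in(0,1]$, the bound \eqref{eq:result} carries the further factor
\[
\frac1\epsilon\,p^{\frac{\log(1+\epsilon)}{\log(1/\nu)}}
\;\geq\;\frac{\log(1+\epsilon)}{\epsilon}\,\frac{\log p}{\log(1/\nu)}
\;\geq\;\frac{\log2}{\log(1/\nu)}\,\log p .
\]

\section{Discussion} \label{section:discussion}

The simplification comes from exchanging the origins of two factors in \eqref{eq:result}. In the original argument, $1/\epsilon$ counts the trees, and one factor $\log p$ comes from summing over the levels of a tree. With critical branching, that $\log p$ counts the trees, and $1/\epsilon$ comes from summing over the levels. The product is the same, but $\epsilon$ has left both the algorithm and the probabilistic part of the proof. One consequence is that the sparsities $\delta_k$, which determine the best $\epsilon$, need not be known in order to attain the minimum.

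\section{Appendix} \label{section:appendix}

\paragraph{Proof of Theorem~\ref{thm:1}}
Since $p\nu^{D+1}\leq\nu$, Lemma~\ref{lem:tree} below with $A=S^c$ shows that each tree has a leaf with $S_j=S$ with probability at least $\theta_1(1-\nu)/(D+1)$. The trees are independent, so
\[
\pr(S\notin L_D)\leq\exp\{-M\theta_1(1-\nu)/(D+1)\}\leq\eta .
\]

We turn to the cost. Level $d\geq1$ of a tree has on average $(\E B)^d=\theta_1^{-d}$ nodes. Given the shape of the tree, the parent of such a node carries the intersection of $d$ independent observations, which has expected size $\sum_k\delta_k^d$. The total expected cost is therefore at most an absolute constant times
\begin{equation} \label{eq:cost}
M\log(p)\sum_{k=1}^p\sum_{d=0}^D(\delta_k/\theta_1)^d ,
\end{equation}
where the terms with $d=0$ pay for the roots. From \eqref{eq:tuning}, together with $\log(1/\nu)\geq1-\nu$, $p\geq2$ and $\eta\leq1/2$, we have
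\[
D\leq1+\frac{\log p}{\log(1/\nu)}
\qquad\text{and}\qquad
M\leq\frac{2(D+1)\log(1/\eta)}{\theta_1(1-\nu)}\leq\frac{8\log(1/\eta)\log p}{\theta_1(1-\nu)^2}.
\]
Now let $\epsilon\in(0,1]$ and put $r_k=\max\{1,(1+\epsilon)\delta_k/\theta_1\}$, so that $1\leq r_k\leq2/\theta_1$. Then
\[
\sum_{d=0}^D(\delta_k/\theta_1)^d
\;\leq\;r_k^D\sum_{d=0}^\infty(1+\epsilon)^{-d}
\;\leq\;\frac{2}{\epsilon}\,r_k^D
\;\leq\;\frac{4}{\epsilon\theta_1}\,p^{\frac{\log r_k}{\log(1/\nu)}} .
\]
Inserting this and the bound on $M$ in \eqref{eq:cost} gives \eqref{eq:result}, as the variables with $r_k=1$ contribute at most $p$ to the braces. \qed

\begin{lem} \label{lem:tree}
Let $B$ be as in \eqref{eq:tuning}. For $A\subseteq S^c$, say that a tree \emph{removes} $A$ if it has a leaf $j$ with $S\subseteq S_j$ and $S_j\cap A=\emptyset$. A tree of depth $d\geq0$ removes $A$ with probability at least
\[
\theta_1\,\frac{1-|A|\nu^{d+1}}{d+1}.
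\]
\end{lem}

\begin{proof}
We use induction on $d$, for all $A$ at once. Condition on the observation $X$ at the root, suppose that $S\subseteq X$, and put $u=1-|A\cap X|\nu^d\leq1$. It suffices to show that the tree then removes $A$ with conditional probability at least $u/(d+1)$, because $\pr(S\subseteq X)=\theta_1$ and $\E(|A\cap X|\mid S\subseteq X)\leq|A|\nu$.

We may assume $u>0$. If $d=0$, this means that $A\cap X=\emptyset$, and the root is the required leaf. If $d\geq1$, regard the $B$ subtrees below the root as independent trees of depth $d-1$, each intersecting only its own observations. The whole tree removes $A$ exactly when one of them removes $A\cap X$. By induction, each does so with probability $t\geq\theta_1u/d$. Hence all of them fail with probability
\[
\E\{(1-t)^B\}=(1-t)^b(1-\alpha t)
\;\leq\;e^{-t/\theta_1}
\;\leq\;e^{-u/d}
\;\leq\;\frac{d}{d+u}
\;\leq\;1-\frac{u}{d+1}. \qedhere
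\]
\end{proof}

\end{document}
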